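# A Short Convergence Proof for Two Projection Algorithms for Nonmonotone Equilibrium Problems in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the weak and strong convergence theorems of Dinh and Kim for nonmonotone equilibrium problems. The bifunction is convex in its second variable and jointly weakly continuous on an open convex set containing the feasible set, subgradients are taken relative to that open set, and the Minty problem has a solution. Both theorems follow from one lemma, which needs neither a bound on the subgradients nor a case distinction on the step sizes. An example shows that the subgradient bound used in the original proof can fail under these assumptions.

**Mathematics Subject Classification:** 90C25; 90C33; 65K15

**Keywords:** equilibrium problem; Minty problem; projection algorithm; Armijo linesearch; weak and strong convergence

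## 1 Introduction

Fix a real Hilbert space $\mathbb H$, a nonempty closed convex set $C\subset\mathbb H$, an open convex set $\Omega\supset C$, and a function $f:\Omega\times\Omega\to\mathbb R$ with $f(x,x)=0$ for $x\in C$. The equilibrium problem $\mathrm{EP}(C,f)$ of [3] and the associated Minty problem have the solution sets
$$S=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},\qquad S_M=\{x\in C: f(y,x)\le 0\ \ \forall y\in C\}.$$
We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

Ye and He [15] adapted the method of Solodov and Svaiter [11] to variational inequalities for which solvability of the Minty problem replaces monotonicity. Building on this work and on [7, 13], Dinh and Kim [6] proposed two algorithms for $\mathrm{EP}(C,f)$. Their Theorems 3.1 and 4.1 state that the first converges weakly and the second strongly to a solution, provided that $S_M\neq\emptyset$ and that the convexity and continuity assumptions (A1), (A2) below hold. Related methods are studied in [4, 5, 12]. Different algorithms, which do not require joint weak continuity, appear in [8].

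The proofs in [6] rest on an upper semicontinuity theorem for the subdifferential, quoted from [14], which is used to bound the subgradients. They also use a closedness lemma for the subdifferential, the auxiliary problem principle, and a lemma on weak cluster points. Each proof ends by treating separately the cases in which the step sizes do and do not tend to zero. The later analysis in [5] likewise bounds the subgradients and splits into these two cases.

We prove both theorems from textbook facts, by means of two observations.

1. Evaluating the subgradient inequality at a suitable reflected point shows directly that the linesearch displacement tends to zero. The norm of the subgradient never enters.
2. The last rejected trial point then shows that the optimal value of the regularized subproblem tends to zero. If the minimizer of the subproblem is counted as trial number zero, this works for every step size.

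Avoiding the subgradient bound also closes a gap, because the quoted semicontinuity statement fails for some open sets $\Omega$ (Example 5.1).

The other ingredients are known. The regularized optimal value is, up to sign, the gap function of [9]. Examining the last rejected trial is the usual Armijo argument. Uniqueness of the weak cluster point follows Opial [10], and the Cauchy estimate in Section 4 is standard for shrinking projections. Extracting a good subsequence from a summable Fejér inequality is familiar from subgradient methods [1]. Yen and Muu [16] combine that device with a test point near a Minty solution, for a different algorithm in finite dimensions.

Section 2 collects the preliminaries. Section 3 contains the common lemma and the weak convergence theorem, and Section 4 the strong convergence theorem. The examples in Section 5 are not needed for the proofs.

## 2 Preliminaries

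The following assumptions, which are those of [6], are in force throughout.

- **(A1)** For each $x\in C$, the function $f(x,\cdot)$ is convex on $\Omega$.
- **(A2)** If $x^k\rightharpoonup x$ and $y^k\rightharpoonup y$, with all these points in $\Omega$, then $f(x^k,y^k)\to f(x,y)$.

For $z\in C$, the subdifferential of $f(z,\cdot)$ at $z$ is
$$\partial_2f(z,z)=\{w\in\mathbb H:\ \langle w,y-z\rangle\le f(z,y)\ \ \forall y\in\Omega\}. \tag{2.1}$$
It is nonempty, since a continuous convex function on an open convex set has a subgradient at every point [2].

**Remark 2.1.** The formula displayed in [6] has $y\in C$ in place of $y\in\Omega$. This would allow arbitrary normal vectors of $C$ to be added to $w$, and both theorems would then be false (Example 5.2). We therefore use the ordinary subdifferential (2.1). Bounded selections from the larger set are covered in Remark 4.1.

Closed convex sets are weakly closed, weakly convergent sequences are bounded, and bounded sequences have weakly convergent subsequences. The projection $\bar x=P_D(x)$ onto a nonempty closed convex set $D$ satisfies, for all $p\in D$,
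$$\langle x-\bar x,\,p-\bar x\rangle\le0,\qquad\text{hence}\qquad \|p-\bar x\|^2\le\|p-x\|^2-\|x-\bar x\|^2. \tag{2.2}$$

Fix $\rho>0$. For $x\in C$ put
$$g(x)=\min_{y\in C}\Big\{f(x,y)+\frac\rho2\|y-x\|^2\Big\}. \tag{2.3}$$
The objective is continuous and strongly convex, so it has exactly one minimizer on $C$. (See [2] for all of these facts.) Its value at $y=x$ is $0$. Thus $g(x)\le0$, with equality exactly when the minimizer is $x$.

**Lemma 2.1.** *Let $x^k\in C$ with $x^k\rightharpoonup x^*$, and let $y^k$ be the minimizer in (2.3) for $x=x^k$. Then*

(a) *$\{y^k\}$ is bounded;*

(b) *if $g(x^k)\to0$, then $x^*\in S$.*

**Proof.** (a) Suppose that $\|y^k-x^k\|\to\infty$ along a subsequence, and put $t_k=\|y^k-x^k\|^{-2}$. For large $k$ in this subsequence, convexity and $g(x^k)\le 0$ give
$$f\big(x^k,\,x^k+t_k(y^k-x^k)\big)\le t_kf(x^k,y^k)\le-\rho/2 .$$
But $t_k(y^k-x^k)\to0$, so the left side tends to $f(x^*,x^*)=0$, a contradiction.

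(b) Let $y\in C$, $t\in(0,1]$ and $R=\sup_k\|y-x^k\|$. Testing (2.3) at $x^k+t(y-x^k)$ gives $g(x^k)\le tf(x^k,y)+\frac\rho2t^2R^2$. Let $k\to\infty$, divide by $t$, and let $t\downarrow0$ to obtain $f(x^*,y)\ge0$. $\square$

## 3 Weak convergence algorithm for $\mathrm{EP}(C,f)$

The following method is Algorithm 2 in the accepted manuscript of [6].

**Algorithm 1**

*Initialization.* Take $x^0\in C$, $\eta\in(0,1)$, $\rho>0$, and let $C_0=C$.

*Iteration $k=0,1,\dots$*

*Step 1.* Let $y^k$ be the minimizer in (2.3) for $x=x^k$, and let $d^k=x^k-y^k$. Stop if $d^k=0$.

*Step 2.* Write $z^{k,m}=x^k-\eta^md^k$ for $m\ge0$. For $m=1,2,\dots$ choose any $w^{k,m}\in\partial_2f(z^{k,m},z^{k,m})$, until
$$\langle w^{k,m},d^k\rangle\ge\frac\rho2\|d^k\|^2. \tag{3.1}$$
Call the accepted index $m_k$.

*Step 3.* With $\eta_k=\eta^{m_k}$, $z^k=z^{k,m_k}$ and $w^k=w^{k,m_k}$, let
$$H_k=\{x\in\mathbb H:\langle w^k,x-z^k\rangle\le0\}.$$

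*Step 4.* Let $C_{k+1}=C_k\cap H_k$ and $x^{k+1}=P_{C_{k+1}}(x^k)$.

**Remark 3.1.** If the algorithm stops at $x^k$, then $g(x^k)=0$. Lemma 2.1(b), applied to a constant sequence, gives $x^k\in S$.

The next two lemmas involve only Steps 1–3, so they hold however the points $x^k\in C$ are produced.

**Lemma 3.1.** *If $x^k\in C$ and $d^k\ne0$, then Step 2 terminates, $S_M\subset H_k$, and*
$$\langle w^k,x^k-z^k\rangle\ge\frac\rho2\eta_k\|d^k\|^2>0, \tag{3.2}$$
$$g(x^k)\ge f(x^k,y^k)-f(z^{k,m_k-1},y^k). \tag{3.3}$$

**Proof.** If $m\geq1$ is rejected, then (2.1) gives
$$f(z^{k,m},y^k)\ge-(1-\eta^m)\langle w^{k,m},d^k\rangle\ge-\frac\rho2\|d^k\|^2=f(x^k,y^k)-g(x^k).$$
The inequality between the outer terms also holds for $m=0$, because $f(z^{k,0},y^k)=f(y^k,y^k)=0$. If every $m$ were rejected, letting $m\to\infty$ would give $g(x^k)\ge0$, and so $d^k=0$. Hence Step 2 terminates, and $m=m_k-1$ gives (3.3).

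Inequality (3.2) is (3.1) multiplied by $\eta_k$. Finally, every $p\in S_M$ satisfies $\langle w^k,p-z^k\rangle\le f(z^k,p)\le0$. $\square$

**Lemma 3.2.** *Suppose that, along an infinite set of indices $k$, we have $x^k\rightharpoonup x^*$ and there are points $v^k\in\Omega$ with*
$$v^k\rightharpoonup x^*,\qquad 2x^k-v^k\in H_k .$$
*Then $x^*\in S$.*

**Proof.** By Lemma 2.1(a), we may pass to a subsequence with $y^k\rightharpoonup\bar y\in C$ and $\eta_k\to\tau\in[0,\eta]$. The points
$$z^k=(1-\eta_k)x^k+\eta_ky^k,\qquad q^k=(1-\eta_k)v^k+\eta_ky^k$$
lie in $\Omega$ and have the same weak limit $(1-\tau)x^*+\tau\bar y\in C$. Hence $f(z^k,q^k)\to0$.

The condition $2x^k-v^k\in H_k$ says that $\langle w^k,x^k-z^k\rangle\le\langle w^k,v^k-x^k\rangle$. Together with (3.2) and (2.1), it gives
$$(1-\eta)\frac\rho2\,\eta_k\|d^k\|^2\le(1-\eta_k)\langle w^k,v^k-x^k\rangle=\langle w^k,q^k-z^k\rangle\le f(z^k,q^k)\to0. \tag{3.4}$$
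Since $\eta_k^2\le\eta_k$, it follows that $\eta_kd^k\to0$. Therefore $z^{k,m_k-1}=x^k-\eta^{-1}\eta_kd^k\rightharpoonup x^*$, and the right side of (3.3) tends to $f(x^*,\bar y)-f(x^*,\bar y)=0$. As $g\le 0$, we get $g(x^k)\to0$, and Lemma 2.1(b) applies. $\square$

**Theorem 3.1.** *Assume (A1), (A2) and $S_M\ne\emptyset$, with subgradients as in (2.1). Then Algorithm 1 is well defined. Either it stops at a point of $S$, or $\{x^k\}$ converges weakly to a point of $S$.*

**Proof.** By Lemma 3.1, each closed convex set $C_k$ contains $S_M$, so the algorithm is well defined. By Remark 3.1, we may assume that it does not stop.

Put $D=\bigcap_kC_k\neq\emptyset$ and $s^k=x^k-x^{k+1}$. For $p\in D$, (2.2) gives $\langle s^k,x^{k+1}-p\rangle\ge0$, and so
$$\|s^k\|^2\le\langle s^k,x^k-p\rangle\le\|x^k-p\|^2-\|x^{k+1}-p\|^2. \tag{3.5}$$
Thus $\|x^k-p\|$ converges and $\{x^k\}$ is bounded. Its weak cluster points lie in $D$, because the sets $C_k$ are nested and weakly closed. If $p,p'$ are two such points, then $\|x^k-p'\|^2-\|x^k-p\|^2$ converges, and hence so does $\langle x^k,p-p'\rangle$. This forces $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. So $x^k\rightharpoonup x^*$ for some $x^*\in D$.

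If $\Omega=\mathbb H$, Lemma 3.2 with $v^k=2x^k-x^*$ now finishes the proof. For general $\Omega$ we need points $v^k$ that stay in $\Omega$, and we construct them as follows.

We have $x^*\in H_k$, while $x^k\notin H_k$ by (3.2); in particular $s^k\ne0$. The segment $[x^k,x^*]\subset C_k$ therefore meets the boundary of $H_k$ at a point
$$a^k=x^k-t_k(x^k-x^*)\in C_{k+1},\qquad 0<t_k\le1.$$
Put $h^k=s^k/t_k$, so that $a^k-x^{k+1}=t_k(h^k-x^k+x^*)$. The inner product of this vector with $w^k$ is nonnegative because $x^{k+1}\in H_k$. Its inner product with $s^k$ is nonpositive by (2.2). Hence
$$\langle w^k,x^k-x^*-h^k\rangle\le0,\qquad \|s^k\|\,\|h^k\|\le\langle s^k,x^k-x^*\rangle. \tag{3.6}$$

The second inequality gives $\|h^k\|\le\|x^k-x^*\|$ and, by (3.5), $\sum_k\|s^k\|\,\|h^k\|<\infty$. If $\liminf\|h^k\|$ were positive, then $\sum_k\|s^k\|$ would be finite, so $x^k\to x^*$ and $h^k\to0$, a contradiction.

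Thus $v^k=x^*+2h^k\to x^*$ along a subsequence, and these points eventually lie in the open set $\Omega$. Since $x^*\in H_k$, the first inequality in (3.6) gives
$$2x^k-v^k=x^*+2(x^k-x^*-h^k)\in H_k .$$
By Lemma 3.2, $x^*\in S$. $\square$

## 4 Strong convergence algorithm for $\mathrm{EP}(C,f)$

The second method, Algorithm 4 in the accepted manuscript of [6], uses the shrinking projection of Takahashi, Takeuchi and Kubota [13].

**Algorithm 2**

*Initialization.* Take $x^0\in C$, $\eta\in(0,1)$, $\rho>0$, and let $B_0=C$.

*Iteration $k=0,1,\dots$* Perform Steps 1–3 of Algorithm 1, followed by

*Step 4.* Let
$$u^k=P_{C\cap H_k}(x^k),\qquad B_{k+1}=\{x\in B_k:\|x-u^k\|\le\|x-x^k\|\},\qquad x^{k+1}=P_{B_{k+1}}(x^0).$$

**Theorem 4.1.** *Assume (A1), (A2) and $S_M\ne\emptyset$, with subgradients as in (2.1). Then Algorithm 2 is well defined. Either it stops at a point of $S$, or $\{x^k\}$ and $\{u^k\}$ converge strongly to the same point of $S$.*

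**Proof.** Let $p\in S_M$. Lemma 3.1 gives $p\in C\cap H_k$, so $\|p-u^k\|\le\|p-x^k\|$ by (2.2). By induction, each closed convex set $B_k$ contains $p$, and the algorithm is well defined. As before, we may assume that it does not stop.

For $n\ge k$ we have $x^n\in B_k$ and $x^k=P_{B_k}(x^0)$, so (2.2) yields
$$\|x^n-x^k\|^2\le\|x^n-x^0\|^2-\|x^k-x^0\|^2 .$$
The sequence $\|x^k-x^0\|$ is thus nondecreasing, and it is bounded by $\|p-x^0\|$. The same inequality then shows that $\{x^k\}$ is Cauchy, with a limit $x^*\in C$.

Since $x^{k+1}\in B_{k+1}$, we have $\|x^{k+1}-u^k\|\le\|x^{k+1}-x^k\|\to0$, so $u^k\to x^*$. The points $v^k=2x^k-u^k$ converge strongly to $x^*$, hence eventually lie in $\Omega$, and $2x^k-v^k=u^k\in H_k$. By Lemma 3.2, $x^*\in S$. $\square$

**Remark 4.1.** The subgradient inequality was used outside $C$ only in (3.4), to obtain $\eta_kd^k\to0$. Suppose that the chosen vectors satisfy it only on $C$, but that $\{w^k\}$ is bounded. Then (3.2) gives $\frac\rho2\eta_k\|d^k\|^2\le\|w^k\|\,d(x^k,H_k)\to0$, because the distance $d(x^k,H_k)$ is at most $\|s^k\|$ in Algorithm 1 and at most $\|x^k-u^k\|$ in Algorithm 2. So both theorems also hold for such selections.

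## 5 Examples

In both examples $\mathbb H=\ell^2$, with standard basis $e_0,e_1,\dots$

**Example 5.1.** *Under (A1) and (A2), subgradients can be unbounded along a weakly convergent sequence in $C$.* Let $C$ be the closed unit ball, and put
$$\Omega=\{x:x_n<1+4^{-n}\ \ \forall n\},\qquad\varphi(x)=\sum_{n\ge0}2^n\max\{x_n-1,0\},\qquad f(x,y)=\varphi(y)-\varphi(x).$$
The set $\Omega$ is convex and contains $C$. It is open because $x_n\to0$ for each $x\in\ell^2$. On $\Omega$, the $n$th term of the series is convex, weakly continuous and between $0$ and $2^{-n}$. So (A1) and (A2) hold.

Now $e_n\rightharpoonup0$ and $\partial_2f(0,0)=\{0\}$. On the other hand, $f(e_n,y)=\varphi(y)\ge2^n(y_n-1)$, so $2^ne_n\in\partial_2f(e_n,e_n)$. Thus Lemma 2.2 of [6], which would confine these subgradients to a fixed ball for large $n$, does not hold as stated there.

**Example 5.2.** *Both theorems fail if (2.1) is imposed only for $y\in C$ and the selection is unrestricted.* Take
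$$\Omega=\mathbb H,\qquad C=\{x:x_n\ge0\ \ \forall n\},\qquad f(x,y)=y_0-x_0,\qquad \rho=1,\qquad\eta=\tfrac12,\qquad x^0=2e_0 .$$
Then (A1) and (A2) hold, and $S=S_M=\{x\in C:x_0=0\}$. Put $E_k=\operatorname{span}\{e_0,\dots,e_k\}$ and $p=2e_0+\sum_{n\ge1}2^{-n}e_n$, so that $\|p-x^0\|=3^{-1/2}$. We show by induction that, for suitable selections in either algorithm,
$$x^k\in E_k,\qquad x^k_0\ge2-3^{-1/2}>1 .$$

Given this for $k$, we have $d^k=e_0$. The vector $w^k=e_0-2^{k+2}e_{k+1}$ satisfies the subgradient inequality at $z^{k,1}$ for all $y\in C$, and it passes (3.1) with $m=1$. Moreover $\langle w^k,p\rangle=0\le\langle w^k,z^k\rangle$, so $p\in C\cap H_k$. As in the proofs above, it follows that $\|x^{k+1}-p\|\le3^{-1/2}$ in Algorithm 1 and $\|x^{k+1}-x^0\|\le3^{-1/2}$ in Algorithm 2. Either bound gives $x^{k+1}_0\ge2-3^{-1/2}$.

Each set used in Step 4 is an intersection of $C$ with half-spaces whose normals lie in $E_{k+1}$, so $P_{E_{k+1}}$ maps it into itself. The projection of a point of $E_{k+1}$ onto such a set therefore lies in $E_{k+1}$. This completes the induction. Hence neither algorithm stops, and no weak cluster point of $\{x^k\}$ lies in $S$.

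**Conclusion.** Under (A1), (A2) and $S_M\neq\emptyset$, and with ordinary subgradients, both convergence theorems of [6] follow from the single estimate (3.4). The two algorithms differ only in how they supply the points $v^k$ of Lemma 3.2.
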